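# The Price of Delayed Rewards in Finite MDPs: Asymptotically Near-Optimal Return Decomposition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much delayed rewards slow down learning in finite, time-dependent Markov decision processes (MDPs). Consider $S$ states, $A$ actions, $T$ steps, and nonnegative mean rewards that sum to at most 1 per episode. Rewards are paid only as sums over blocks of $d_1,d_2,\ldots$ steps. The sums carry subgaussian noise of known levels $\sigma_1,\sigma_2,\ldots$, which does not affect the transitions. Once the number of episodes $K$ exceeds a polynomial in these parameters, the minimax regret is
$$\sqrt{SAK}\,\Big(\sqrt T+\sum\nolimits_i\sigma_id_i\Big)$$
up to logarithmic factors. We attain this rate in polynomial time. The algorithm decomposes the return by least squares and explores by simulating its own regression error. For independent rewards in $[0,1]$ of which only the episode sum is observed, its regret is $\tilde O(\sqrt{SAT^3K}+S^2AT^3)$. The leading term is optimal even for immediate rewards, and to our knowledge no earlier polynomial-time algorithm reaches it. We also show that, for large $K$, an unknown redistribution that postpones reward by one step is as harmful as paying all reward at the end.

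## 1 Introduction

An agent that is paid long after it has acted must work out which actions earned the payment. Arjona-Medina et al. [1] proposed to solve this problem by **return decomposition**. A regression model predicts the return from the completed state-action sequence, and the contributions to its prediction become the new rewards. Their method, RUDDER, showed learning times that hardly grow with the delay, whereas temporal difference and Monte Carlo learning slowed down sharply. This leaves two questions. How much of the slowdown is unavoidable? Can an efficient form of return decomposition remove all the rest?

Our goal is to answer both questions for finite MDPs, up to logarithmic factors and lower-order terms. The answer separates two sources of randomness in the return. Randomness of the transitions is visible in the sequence, and it costs no more than with immediate rewards. Reward noise is invisible in the sequence, and it is multiplied by the delay. If rewards are paid every $d$ steps and a total noise variance $\sigma^2$ is spread evenly, then the required number of episodes is proportional to
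$$1+\sigma^2d .$$
When all steps have equally bounded, independent rewards, $\sigma^2\le1/(4T)$ on our scale. The delay then costs nothing to leading order.

The computational obstacle is exploration. The uncertainty of a return prediction is not a sum over time steps, so dynamic programming cannot optimize it directly. We overcome this with two ideas. The first is a **simulated error**. The agent draws a Gaussian vector with the covariance of its regression error and seeks sequences on which this vector has a large effect. That effect is a sum over time steps. The second is a **convex comparison**. The harm that an error can do to policy selection is a convex function of the error. Hence the simulated error of one phase bounds the true error of the next, and its scale needs only a constant inflation. Standard analyses of randomized exploration inflate it by the square root of the dimension.

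**As an illustration,** suppose a restaurant gives you only the total of each bill, which includes an unpredictable surcharge. You can recover the prices by regressing the totals on the dishes. Dishes that reached your table by chance do not disturb this regression, since you saw them. Only the surcharge does, and it blurs the price of every dish on the bill. To choose the next meal, you invent a plausible error in your price list and favor meals for which that error would matter. Once invented errors no longer change your choices much, the real error will not do so either.

**Related Work.** Holzleitner et al. [2] proved local convergence of RUDDER. Efroni et al. [3] began the regret analysis of learning from episode returns. They combined least squares with Gaussian perturbations in polynomial time, with a regret that is polynomially larger in $S$ and $A$ than for immediate rewards. Cassel et al. [4] treated linear MDPs. Chatterji et al. [5] allowed non-Markov returns and planned over discretized running sums, as we do. Offline learning from returns is studied in [6, 7].

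The closest work is that of Zhang et al. [8], who obtained regret $\tilde O(\sqrt{SAT^3K})$ from episode returns for large $K$. We take from them the observation that a union bound over sequences is cheaper than one over parameters. Their confidence region is indexed by all sequences, and we know of no polynomial-time implementation. What is new here is polynomial time, the tight dependence on payout schedule and noise, and the result on unknown redistributions. Guarantees for adversarial rewards cannot give this rate, since there the regret from returns is of order $T^2\sqrt{SAK}$ even for known transitions [9]. The rate for immediate rewards is established in [10, 11, 12].

We borrow several tools. Bonuses proportional to $1/n$ are due to Lee and Oh [13]. Induction over doubling phases is used for contextual bandits in [14, 15], and Gaussian widths guide experimental design for linear bandits in [16]. We also use a Hellinger change of measure [17], the elliptical potential argument [18], and symmetrization [19]. Two of our hard tasks adapt constructions from [11, 20].

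## 2 Delayed Rewards and Their Price

**Decision Processes with Payouts.** An episode starts in $s_1\sim P_0$ and moves by $s_{t+1}\sim P_t(\cdot\mid s_t,a_t)$. The transition distributions are unknown. The agent observes the sequence $\tau=(s_1,a_1,\ldots,s_T,a_T)$. A policy may depend on the earlier states and actions of the episode. A sequence is *feasible* if some policy generates it with positive probability.

The steps are divided into consecutive blocks $I_1,\ldots,I_B$ of lengths $d_1,\ldots,d_B$. At the end of block $i$ the agent receives the payout
$$Y_i=\sum_{t\in I_i}r_t+\xi_i ,$$
where $r_t$ is the mean reward of step $t$. Immediate rewards correspond to $B=T$, and a single reward at episode end to $B=1$. We make three assumptions.

- **(R1) Scale.** The expected return $\rho(\tau)=\sum_tr_t$ is at most 1 on feasible sequences.
- **(R2) Noise.** Each $\xi_i$ is drawn afresh from a distribution that depends only on the states and actions of the episode so far. It has no influence on the transitions. It satisfies $\mathrm E\,e^{\lambda\xi_i}\le e^{\lambda^2\sigma_i^2/2}$ for all $\lambda$, with known $\sigma_i>0$.
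- **(R3) Patterns.** We have $r_t=\theta\cdot\psi_t(z_t,s_t,a_t)$ with unknown $\theta\in[0,1]^D$ and known pattern indicators $\psi_t\in\{0,1\}^D$. The memory $z_t$ takes $Z$ values. Its start $z_1$ is fixed, and $z_{t+1}$ is a known function of $(t,z_t,s_t,a_t)$. Block $i$ has its own $D_i\ge1$ coordinates. Its pattern counts $\phi_i(\tau)=\sum_{t\in I_i}\psi_t$ satisfy $\|\phi_i\|_1\le\kappa_i$ on feasible sequences, for a known integer $\kappa_i\ge1$.

Assumption (R3) is no restriction for MDPs with nonnegative rewards. In this *tabular case* we take $Z=1$ and one pattern for each $(t,s,a)$, so that $D_i=SAd_i$ and $\kappa_i=d_i$. A nontrivial memory gives non-Markov rewards, as in the sequence-Markov decision processes of [1]. For example, $z_t=(s_{t-1},a_{t-1})$ gives second-order Markov rewards.

We write $\phi=\sum_i\phi_i$ and $\kappa=\sum_i\kappa_i$, so $\rho=\theta\cdot\phi$. Let $v^*=\max_\pi\mathrm E_\pi\rho$. The regret of a learner that generates $\tau_1,\ldots,\tau_K$ is
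$$\mathrm{Reg}(K)=\mathrm E\sum_{k=1}^K\big(v^*-\rho(\tau_k)\big).$$

**Definition 1.** The *price* of the payouts is
$$\nu=\sum_{i=1}^B\sigma_i\sqrt{\kappa_iD_i}.$$
In the tabular case, $\nu=\sqrt{SA}\sum_i\sigma_id_i$.

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of
$$L=10\log\Big(2SATKDZ\,\max_i(1+\kappa_i/\sigma_i)\Big).$$

**Efficient Learning at This Price.** Our main theorem shows that learning the transitions and decomposing the return have additive costs.

**Theorem 1.** *Assume (R1)–(R3) and let $K$ be given. For an absolute constant $C$, the algorithm of Section 3 satisfies*
$$\mathrm{Reg}(K)\le CL^4\Big(\sqrt{SATK}+\nu\sqrt K+S^2AT^2+D+\kappa\nu^2\Big).$$
*If the transitions are known, the first and third terms can be dropped. The expected number of arithmetic operations is polynomial in $S,A,T,K,D,Z,\kappa,L$.*

The proof is in Section A4. The block lengths enter $\nu$ only through the numbers of patterns and of their occurrences. Thus, if the return is determined by a fixed number of key events from a fixed set of patterns, the price does not grow with the delay at all.

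**Corollary 1.** *Consider an MDP with rewards in $[0,1]$ at every step. Each reward is drawn afresh given $(t,s_t,a_t)$, independently of the next state. Only the sum of an episode's rewards is observed. Then regret $\tilde O(\sqrt{SAT^3K}+S^2AT^3)$ is attainable in expected polynomial time.*

To see this, divide the rewards by $T$ and use one block. Hoeffding's lemma allows $\sigma_1=1/(2\sqrt T)$, which gives $\nu=\sqrt{SAT}/2$.

**No Algorithm Pays Less.** The two leading terms of Theorem 1 cannot be improved.

**Theorem 2.** *Consider the tabular case with $S\ge4$, $A\ge2$, $T\ge2$, and any blocks and noise levels. If $K\ge SAT+\nu^2$, then every learner has, on some MDP satisfying (R1)–(R3),*
$$\mathrm{Reg}(K)\ge\tfrac1{800}\big(\sqrt{SATK}+\nu\sqrt K\big).$$
*Consequently, for $K\ge S^3AT^3+T^2\nu^2$ the minimax regret is*
$$\tilde\Theta\Big(\sqrt{SAK}\,\big(\sqrt T+\textstyle\sum_i\sigma_id_i\big)\Big).$$

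For blocks of equal length $d$ with $\sigma_i^2=\sigma^2d/T$, this rate is $\sqrt{SATK(1+\sigma^2d)}$.

**Unknown Reward Redistributions.** So far the payout schedule was known. Now let the environment redistribute the rewards by an unknown rule, which may depend on the episode so far. It may postpone any part of a reward by at most $d$ steps, and it pays everything by episode end. We assume that the return satisfies (R1)–(R3) in the tabular case, as one block with noise level $\sigma$.

**Theorem 3.** *Let $S\ge4$, $A\ge2$, $T\ge2$, and $K\ge S^3AT^3+\sigma^2SAT^4$. For every $d\ge1$, the minimax regret under unknown redistributions with delay at most $d$ is*
$$\tilde\Theta\big(\sqrt{SAK}\,(\sqrt T+\sigma T)\big).$$

This is the rate for a single payout at episode end. A rule can postpone each unit of reward by one step and still withhold the information until the episode is over. Theorems 2 and 3 are proved in Section A5.

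## 3 Learning by Perturbed Return Decomposition

**The Algorithm.** Set
$$M=1536,\qquad\beta=\kappa L,\qquad\eta=\sqrt{SAT/K},\qquad c=L\,(1/\eta+8ST).$$
Learning proceeds in phases $j=0,1,2,\ldots$ of $2^j$ episodes and stops after $K$ episodes. The *design matrix* of a set of episodes is
$$\Lambda=\frac1DI+\sum_{\text{episodes}}\ \sum_{i=1}^B\frac{\phi_i\phi_i^\top}{\sigma_i^2}.$$
It is block diagonal, since different blocks use different coordinates. The algorithm has three components.

**(I) Return decomposition.** Start with $\hat\theta_0=0$. After phase $j$, use only the episodes of that phase and their design matrix to compute
$$\hat\theta_{j+1}=\Lambda^{-1}\sum_{\text{episodes}}\sum_i\frac{\phi_iY_i}{\sigma_i^2}.$$
Throughout phase $j$, the redistributed reward of step $t$ is $\hat\theta_j\cdot\psi_t$. The predicted return $\hat\rho_j(\tau)$ is $\hat\theta_j\cdot\phi(\tau)$ clipped to $[0,1]$.

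**(II) Simulated error.** Before episode $k$, let $\Lambda_k$ be the design matrix of the earlier episodes of the current phase. Draw $g_k\sim\mathcal N(0,\Lambda_k^{-1})$ and define
$$u_k(\tau)=\min\big\{1,\ |g_k\cdot\phi(\tau)|+\beta\,(g_k\cdot\phi(\tau))^2\big\}.$$

**(III) Planning.** Treat $P_0$ as the transition from a dummy pair at $t=0$. Let $n_t(s,a)$ count the visits in all earlier episodes. Let $\hat P_t$ be the empirical transition distributions, chosen arbitrarily at unvisited pairs. With $1/0=\infty$, define
$$y_k(\tau)=\min\Big\{1,\ \sum_{t=0}^{T-1}\frac{c}{T\,n_t(s_t,a_t)}\Big\}.$$
Play a policy $\pi_k$ that maximizes, up to $1/K$, the expectation under $\hat P$ of
$$F_k=\hat\rho_j+Mu_k+6MTy_k .$$
If the transitions are known, use $\hat P=P$ and $y_k=0$.

**Planning by State Enrichment.** The function $F_k$ depends on the sequence only through three running sums. We add these sums, suitably rounded, to the state and apply backward induction. The number of sums does not depend on the number of patterns or blocks. This is why planning takes polynomial time.

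**Why the Simulated Error Suffices.** Let $\mathrm{gap}(\pi)=v^*-\mathrm E_\pi\rho$. For a nonnegative function $u$ on sequences, define
$$\Psi(u)=\max_\pi\big(\mathrm E_\pi u-\mathrm{gap}(\pi)\big).\tag{1}$$
This measures how far an error of size $u$ can mislead the choice of a policy. Payouts are not used until their phase is over, so their noise does not influence the sequences of that phase. Convexity of $\Psi$ then shows that the true error of $\hat\theta_{j+1}$ misleads no more than the simulated errors of phase $j$. Planning in turn bounds the effect of a simulated error by its size on the sequence actually played. These sizes have a small sum, because every played sequence enters the design matrix.

**Limitations.** The bounds match only up to logarithms and after the stated number of episodes. For immediate rewards, matching bounds are known for all $K$ [12], and we do not prove this for delayed rewards. The decomposition is linear in known patterns, so the theorems do not cover the LSTM of [1]. Dependence of a reward on the next state must be expressed by patterns, since (R2) excludes it from the noise. The constants and the planning grid are chosen for the proof and are too large for direct use.

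## 4 Artificial Tasks

Three families of tasks give the lower bounds. In each, certain pairs $(t,s)$ have an unknown *preferred action*.

**(I) The Exit** shows the cost of unknown transitions. The agent starts uniformly in one of $S'=S-2$ waiting states. After each step $t\le T'=\lfloor T/2\rfloor$ it leaves with probability $1/T$, and otherwise it stays. On leaving, it enters an absorbing good or bad state. The good state has probability $1/2+\epsilon$ after the preferred action and $1/2$ otherwise, where $\epsilon=\sqrt{S'AT/(24K)}$. It pays $1/T$ at every step after $T'$. There is no other reward and no noise.

**(II) The Shared Bill** shows the cost of summed rewards. The initial state is uniform and never changes. In block $i$, each preferred action earns $\epsilon_i=\frac{\sigma_i}2\sqrt{SA/K}$, and other actions earn nothing. The noise $\xi_i$ is Gaussian with variance $\sigma_i^2$.

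**(III) The Steady Payer** shows the cost of an unknown redistribution. Take task (II) with one block and $\epsilon=\frac\sigma2\sqrt{SA/K}$. Add $1/(2T)$ to every reward and attach the noise to the last reward. Let $b_t$ be $\epsilon$ times the number of preferred actions up to step $t$. For $t<T$, the environment postpones the amount $b_t$ of the current reward by one step. Every payment before the last then equals $1/(2T)$.

**Conclusion.** In finite MDPs with a known payout schedule, the leading-order cost of delay is the block length times the reward noise that the sequence does not explain. Return decomposition with a simulated error attains this cost, up to logarithms, in polynomial time.

# Appendix

## A1 Definitions

For unknown transitions we assume $K\ge SAT$, so that $\eta\le1$. Otherwise $\mathrm{Reg}(K)\le K\le\sqrt{SATK}$. We write $\mathrm E_\pi$ and $\hat{\mathrm E}_\pi$ for expectations over one sequence under the true and the empirical transitions, with everything else held fixed.

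Let $V_t(z,s)$ be the optimal expected reward from step $t$ on if $(z,s)$ is reachable at step $t$, and 0 otherwise. Set $V_{T+1}=0$. By (R1), $0\le V_t\le1$. Along a sequence we abbreviate $V_t=V_t(z_t,s_t)$ and
$$P_tV=\sum_{s'}P_t(s'\mid s_t,a_t)\,V_{t+1}(z_{t+1},s'),\qquad P_TV=0 .$$
We define $\hat P_tV$ in the same way. Let $\omega_t$ be the variance of $V_{t+1}(z_{t+1},\cdot)$ under $P_t(\cdot\mid s_t,a_t)$.

The action gap is $\delta_t=V_t-r_t-P_tV\in[0,1]$ if $(z_t,s_t)$ is reachable, and 0 otherwise. Both
$$\Gamma=\sum_{t=1}^T\delta_t\qquad\text{and}\qquad\Omega=\sum_{t=0}^{T-1}\omega_t$$
lie in $[0,T]$. Since $v^*=P_0V$, every feasible sequence satisfies
$$\rho=v^*-\Gamma+\sum_{t=0}^{T-1}(V_{t+1}-P_tV).\tag{A1}$$
Hence $\mathrm E_\pi\Gamma=\mathrm{gap}(\pi)$. Using $V_t\ge P_tV$, we also get
$$\mathrm E_\pi\Omega\le\sum_{t=1}^T\mathrm E_\pi\big[V_t^2-(P_tV)^2\big]\le2\sum_{t=1}^T\mathrm E_\pi[V_t-P_tV]=2v^*\le2.\tag{A2}$$

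The functional $\Psi$ in Eq. (1) is nonnegative, monotone, and convex. It depends only on the values of $u$ on feasible sequences, and $\Psi(u+x)=\Psi(u)+x$ for constants $x\ge0$. The prediction error of phase $j$ and its effect are
$$e_j(\tau)=\min\{1,|(\hat\theta_j-\theta)\cdot\phi(\tau)|\},\qquad W_j=\Psi(8e_j).$$
On feasible sequences, $|\hat\rho_j-\rho|\le e_j$.

## A2 Planning with Estimated Transitions

**Lemma A1.** *There is an event $\mathcal E$ of probability at least $1-1/K$ on which the following holds in every episode. At every pair with count $n\ge1$ and for every memory value,*
$$\mathrm{KL}(\hat P_t\,\|\,P_t)\le\frac{c}{8Tn},\qquad|\hat P_tV-P_tV|\le\eta\,\omega_t+\frac cn .$$

*Proof.* Draw $K$ independent successors for each pair in advance, and use them in order. Fix a pair and $n\le K$. By the method of types [21],
$$\Pr[\mathrm{KL}>SL/n]\le(n+1)^Se^{-SL}\le(K+1)e^{-L}.$$
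Also $SL\le c/(8T)$. For each memory value, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$|\hat P_tV-P_tV|\le\sqrt{\frac{2\omega_tL}n}+\frac Ln\le\eta\,\omega_t+\frac{L}{2\eta n}+\frac Ln\le\eta\,\omega_t+\frac cn.$$
There are at most $SAT$ pairs. The total failure probability is at most $SATK(K+1+2Z)e^{-L}\le1/K$. ∎

For nonnegative quantities we will only need accuracy up to a constant factor. The next lemma provides it for all functions and policies at once.

**Lemma A2.** *On $\mathcal E$, fix an episode $k$ and a policy $\pi$, and write $\hat y=\hat{\mathrm E}_\pi y_k$. For every function $f$ from sequences to $[0,U]$,*
$$\hat{\mathrm E}_\pi f\le2\mathrm E_\pi f+10U\hat y,\qquad\mathrm E_\pi f\le2\hat{\mathrm E}_\pi f+10U\hat y .$$
*Furthermore, $\hat y\le3\mathrm E_\pi y_k$.*

*Proof.* For distributions $p,q$ on sequences let $h^2(p,q)=\sum_\tau(\sqrt{p(\tau)}-\sqrt{q(\tau)})^2$. From $q\le2p+2(\sqrt p-\sqrt q)^2$ we get
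$$\mathrm E_qf\le2\mathrm E_pf+2Uh^2(p,q).\tag{A3}$$

Let $p$ and $\hat p$ be the true and the empirical law of the sequence under $\pi$. Define a third law $q$. Its transition at step $t$ uses $\hat P_t$ if the sum defining $y_k$, including step $t$, is below 1. Otherwise it uses $P_t$.

The laws $q$ and $\hat p$ agree on sequences with $y_k<1$. Therefore $\mathrm E_qy_k=\hat y$ and
$$h^2(q,\hat p)\le2\hat p(y_k=1)\le2\hat y .$$
The chain rule for the Kullback-Leibler divergence and Lemma A1 give
$$h^2(q,p)\le\mathrm{KL}(q\,\|\,p)\le\hat y/8 .$$
Thus $h^2(\hat p,p)\le2(2\hat y+\hat y/8)\le5\hat y$, and Eq. (A3) yields the first two claims. Applying Eq. (A3) to $q$, $p$, and $f=y_k$ gives $\hat y\le2\mathrm E_\pi y_k+\hat y/4$, which implies the third. ∎

**Lemma A3.** *On $\mathcal E$, for every episode $k$ of phase $j$ and every policy $\pi$,*
$$\hat{\mathrm E}_\pi F_k\ge v^*-2\,\mathrm{gap}(\pi)-2\mathrm E_\pi e_j-4\eta+\tfrac M2\mathrm E_\pi u_k,\tag{A4}$$
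$$\hat{\mathrm E}_\pi F_k\le v^*-\tfrac12\mathrm{gap}(\pi)+2\mathrm E_\pi e_j+4\eta+2M\mathrm E_\pi u_k+51MT\,\mathrm E_\pi y_k.\tag{A5}$$

*Proof.* Let $\mu=\sum_{t=0}^{T-1}(V_{t+1}-\hat P_tV)$. Then $\hat{\mathrm E}_\pi\mu=0$ and $|\mu|\le T$. We claim that every sequence of positive empirical probability satisfies
$$|\hat\rho_j-(v^*-\Gamma+\mu)|\le e_j+\eta\Omega+3Ty_k .$$
If $y_k=1$, the left side is at most $1+2T\le3T$. If $y_k<1$, all transitions of the sequence have been observed, so it is feasible. Then Eq. (A1) and Lemma A1 bound the left side by
$$e_j+\eta\Omega+\sum_t c/n_t=e_j+\eta\Omega+Ty_k .$$

Take empirical expectations. Apply Lemma A2 to $\Gamma$, $e_j$, and $\Omega$, and use Eq. (A2) and $\eta\le1$. This gives
$$\hat{\mathrm E}_\pi\hat\rho_j\ge v^*-2\,\mathrm{gap}(\pi)-2\mathrm E_\pi e_j-4\eta-33T\hat y,$$
$$\hat{\mathrm E}_\pi\hat\rho_j\le v^*-\tfrac12\mathrm{gap}(\pi)+2\mathrm E_\pi e_j+4\eta+28T\hat y .$$
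Lemma A2 also gives
$$\tfrac12\mathrm E_\pi u_k-5\hat y\le\hat{\mathrm E}_\pi u_k\le2\mathrm E_\pi u_k+10\hat y .$$

Now add the three terms of $F_k$. In the lower bound, the coefficient of $\hat y$ is at least $(6M-5M-33)T\ge0$. In the upper bound it is at most $17MT$, and $\hat y\le3\mathrm E_\pi y_k$. ∎

For known transitions, Eqs. (A4) and (A5) hold with $\eta=0$ and $y_k=0$. They follow directly from $|\hat\rho_j-\rho|\le e_j$.

## A3 True and Simulated Errors

Below, $N,N_0,N_1,N_2$ are independent standard normal variables.

**Lemma A4.** *Let phase $j$ be complete, with design matrix $\Lambda$. Condition on all earlier phases and on the sequences and simulated errors of phase $j$. Let $\Phi:\mathbb R^D\to[0,\infty)$ be convex and even, and let $\Sigma\succeq\Lambda^{-1}$. Both may depend on the conditioning. Then*
$$\mathrm E\,\Phi(\hat\theta_{j+1}-\theta)\le\mathrm E\,\Phi(16g),\qquad g\sim\mathcal N(0,\Sigma).$$

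*Proof.* **One noise variable.** Let $\xi$ satisfy the bound in (R2) with level $\sigma$. In particular, $\mathrm E\xi=0$. We first show that every convex $\chi:\mathbb R\to[0,\infty)$ satisfies
$$\mathrm E\chi(\xi)\le\mathrm E\chi(8\sigma N).\tag{A6}$$
Let $\xi'$ be an independent copy of $\xi$. The function $\bar\chi(x)=(\chi(x)+\chi(-x))/2$ is convex and nondecreasing on $[0,\infty)$. Jensen's inequality gives $\mathrm E\chi(\xi)\le\mathrm E\bar\chi(|\xi-\xi'|)$. For $x\ge0$,
$$\Pr\big[|\xi-\xi'|>2\sigma(1+\sqrt x)\big]\le2e^{-(1+\sqrt x)^2}\le e^{-x}.$$
The variable $(N_1^2+N_2^2)/2$ is standard exponential. Hence $|\xi-\xi'|$ is stochastically smaller than $2\sigma(1+|N_1|+|N_2|)$. Since $1\le2\mathrm E|N_0|$, two more applications of Jensen's inequality give
$$\mathrm E\chi(\xi)\le\mathrm E\bar\chi\big(2\sigma(2|N_0|+|N_1|+|N_2|)\big)\le\mathrm E\bar\chi(8\sigma|N|)=\mathrm E\chi(8\sigma N).$$

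**The regression error.** Write $\hat\theta_{j+1}-\theta=\zeta+b$ with
$$\zeta=\Lambda^{-1}\sum_{\text{episodes}}\sum_i\frac{\phi_i\xi_i}{\sigma_i^2},\qquad b=-\frac1D\Lambda^{-1}\theta .$$
No policy of phase $j$ uses a payout of phase $j$. Under our conditioning, the noise variables are therefore independent and keep their distributions from (R2).

By Eq. (A6), replacing them one at a time with independent Gaussians of standard deviation $8\sigma_i$ cannot decrease $\mathrm E\Phi(2\zeta)$. After all replacements, $2\zeta$ is centered Gaussian with covariance at most $256\Lambda^{-1}$. The expectation of a convex function of a centered Gaussian is monotone in the covariance. Thus $\mathrm E\Phi(2\zeta)\le\mathrm E\Phi(16g)$.

For the bias, $\Lambda\succeq I/D$ gives $b^\top\Lambda b\le\|\theta\|_2^2/D\le1$. Hence $bb^\top\preceq\Lambda^{-1}$. Since $\Phi$ is even and convex and $\mathrm E|N|\ge1/2$,
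$$\Phi(2b)\le\mathrm E\Phi(4Nb)\le\mathrm E\Phi(16g).$$
The claim follows from $\Phi(\zeta+b)\le\frac12\Phi(2\zeta)+\frac12\Phi(2b)$. ∎

We next bound the simulated error on all feasible sequences simultaneously. Write $\|x\|_k^2=x^\top\Lambda_k^{-1}x$ and define
$$w_k(\tau)=\sum_i\sqrt{\kappa_iL}\,\|\phi_i(\tau)\|_k,\qquad X_k=\max_{i,\tau}\frac{|g_k\cdot\phi_i(\tau)|}{\sqrt{\kappa_iL}\,\|\phi_i(\tau)\|_k}.$$
The maximum is over feasible $\tau$, with $0/0=0$. Then $|g_k\cdot\phi|\le X_kw_k$ on feasible sequences.

The vector $\phi_i$ takes at most $(D_i+1)^{\kappa_i}\le e^{\kappa_iL/4}$ values. A union bound gives $\Pr[X_k>x]\le2Te^{-Lx/4}$ for $x\ge1$. Consequently,
$$\Pr[X_k>1]\le1/K,\qquad\mathrm E(X_k-1)_+\le1/K.\tag{A7}$$

The following lemma is the central step. It compares the true error of the next phase with any simulated error of the current phase.

**Lemma A5.** *For every episode $k$ of a complete phase $j$,*
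$$\mathrm E\,W_{j+1}\le\mathrm E\,\Psi(256u_k)+128/K .$$

*Proof.* Let $G$ be the set of feasible sequences with $w_k\le1$, and let $G^c$ contain the other feasible sequences. The function
$$\Phi(x)=\Psi\big(16\,|x\cdot\phi|\,\mathbf 1_G\big)$$
is convex and even, and it depends on the data only through $\Lambda_k$. Monotonicity and convexity of $\Psi$ give
$$W_{j+1}\le\tfrac12\Phi(\hat\theta_{j+1}-\theta)+\tfrac12\Psi(16\cdot\mathbf 1_{G^c}).$$

For the first term, apply Lemma A4 with $\Sigma=\Lambda_k^{-1}$. This is allowed because the design matrix grows during the phase. The pair $(\Lambda_k,g)$ in that lemma has the same law as $(\Lambda_k,g_k)$. On $G$ we have $|g_k\cdot\phi|\le X_k$, and therefore $|g_k\cdot\phi|\le u_k+(X_k-1)_+$. With Eq. (A7),
$$\mathrm E\,\Phi(\hat\theta_{j+1}-\theta)\le\mathrm E\,\Phi(16g_k)\le\mathrm E\,\Psi(256u_k)+256/K .$$

For the second term, let $\tau\in G^c$. The Cauchy-Schwarz inequality and the block structure of $\Lambda_k$ give
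$$1<w_k^2\le\beta\sum_i\|\phi_i\|_k^2=\beta\|\phi\|_k^2 .$$
Thus $\mathrm E[u_k(\tau)\mid\Lambda_k]\ge\Pr[|N|\ge1]\ge1/4$. By Jensen's inequality,
$$\Psi(16\cdot\mathbf 1_{G^c})\le\Psi\big(64\,\mathrm E[u_k\mid\Lambda_k]\big)\le\mathrm E[\Psi(256u_k)\mid\Lambda_k].$$
Averaging the two bounds proves the lemma. ∎

**Lemma A6.** *The played sequences satisfy*
$$\mathrm E\sum_ku_k(\tau_k)\le1+DL^2+4L\nu\sqrt K+\kappa\nu^2L^4,$$
$$\sum_kTy_k(\tau_k)\le2L^2\big(\sqrt{SATK}+8S^2AT^2\big).$$

*Proof.* Fix a phase and let $a_{k,i}=\|\phi_i(\tau_k)\|_k^2/\sigma_i^2$. Episode $k$ multiplies the determinant of block $i$ of the design matrix by $1+a_{k,i}$. Hence
$$\sum_k\min\{1,a_{k,i}\}\le2\sum_k\log(1+a_{k,i})\le2D_i\log\Big(1+\frac{DK\kappa_i^2}{\sigma_i^2}\Big)\le D_iL .$$
So at most $DL$ episodes of the phase have some $a_{k,i}>1$. Over the other episodes, the triangle inequality in $\ell_2$ gives
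$$\Big(\sum_kw_k(\tau_k)^2\Big)^{1/2}\le\sum_i\sigma_i\sqrt{\kappa_iL}\sqrt{D_iL}=L\nu .$$

Always $u_k\le1$. If $X_k\le1$, then $u_k\le w_k+\beta w_k^2$ on all feasible sequences, including $\tau_k$. The episodes of phase $j$ with $X_k\le1$ therefore contribute at most
$$DL+2^{j/2}L\nu+\kappa L^3\nu^2 .$$
There are at most $L$ phases, and $\sum_j2^{j/2}\le4\sqrt K$. By Eq. (A7), the episodes with $X_k>1$ contribute at most 1 in expectation. This proves the first claim.

For the second claim, charge $T$ to the first visit of a pair and $c/n$ to a visit at count $n\ge1$. Each pair is visited at most once per episode. The total is at most $SAT(T+cL)\le2SATcL$. Inserting the value of $c$ finishes the proof. ∎

## A4 Proof of Theorem 1

**Regret.** Let episode $k$ belong to phase $j$. By the definition of $W_j$, every policy satisfies
$$2\mathrm E_\pi e_j\le\tfrac14W_j+\tfrac14\mathrm{gap}(\pi).$$
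Insert this into Eq. (A4) and maximize over $\pi$. Since $M/2=3\cdot256$, on $\mathcal E$ we obtain
$$\max_\pi\hat{\mathrm E}_\pi F_k\ge v^*-\tfrac14W_j-4\eta+3\Psi(256u_k).$$
Insert it also into Eq. (A5) for $\pi_k$, which attains this maximum up to $1/K$. Combining the two bounds gives
$$\tfrac14\mathrm{gap}(\pi_k)+3\Psi(256u_k)\le\tfrac12W_j+8\eta+\tfrac1K+2M\mathrm E_{\pi_k}u_k+51MT\,\mathrm E_{\pi_k}y_k.\tag{A8}$$
The left side never exceeds $M$. Thus Eq. (A8) holds in expectation if we add $M/K$ for the failure of $\mathcal E$.

Now sum over all episodes. Phase $j+1$ contributes at most $2^j\,\mathrm EW_{j+1}$ through the first term on the right. By Lemma A5, the preceding phase contributes at least
$$3\cdot2^j\,(\mathrm EW_{j+1}-128/K)$$
through the second term on the left. Hence all terms $W_j$ with $j\ge1$ are absorbed, at a total cost of at most 384. The terms $\Psi$ of the last phase are nonnegative, and $W_0\le8$. We are left with
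$$\tfrac14\mathrm{Reg}(K)\le389+M+8\eta K+2M\,\mathrm E\sum_ku_k(\tau_k)+51M\,\mathrm E\sum_kTy_k(\tau_k).$$
Lemma A6 and $\eta K=\sqrt{SATK}$ give the stated bound. For known transitions, the terms with $\eta$ and $y_k$ are absent.

**Running time.** We count real arithmetic operations and Gaussian draws. Components (I) and (II) are linear algebra in dimension $D$.

The function $F_k$ depends on the sums over $t$ of
$$\hat\theta_j\cdot\psi_t,\qquad g_k\cdot\psi_t,\qquad\min\{1,c/(Tn_t)\}.$$
Its Lipschitz constants in these sums add up to at most $\ell=1+M(1+2\sqrt\beta)+6MT$. Round each summand to a multiple of $1/(2KT\ell)$. This changes $F_k$ by at most $1/(2K)$. Backward induction over $(t,z_t,s_t)$ and the three rounded sums therefore yields a policy within $1/K$ of the maximum.

Each rounded sum takes $O\big(KT^2\ell(1+\|\hat\theta_j\|_1+\|g_k\|_1)\big)$ values. The covariance of $g_k$ is at most $DI$. Together with Lemma A4, this shows that every fixed moment of the two norms is polynomial in $D$. So the expected number of operations is polynomial. ∎

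## A5 Proofs of Theorems 2 and 3

Call a pair $x=(t,s)$ with a preferred action a *site*. The *neutral version* of a site treats all its actions as not preferred. Tasks (I) and (II) have four properties.

- An episode reaches $x$ with a probability $q_x$ that depends neither on the learner nor on the preferred actions.
- Within an episode, the observations before the action at $x$ do not depend on which action is preferred at $x$, or on whether $x$ is neutral.
- Every other action at $x$ has action gap at least $\delta_x$.
- One play of the preferred action at $x$ contributes at most $\chi_x$ to the divergence from the neutral version to the actual task. Other plays contribute nothing.

**Lemma A7.** *Draw the preferred actions independently and uniformly. If $Kq_x\chi_x\le A/8$ at every site, then every learner has average regret at least $\frac K4\sum_xq_x\delta_x$.*

*Proof.* We may assume that the learner is deterministic. Fix a site $x$ and the preferred actions elsewhere. Let $\mathrm E_a$ refer to preferred action $a$ at $x$, and $\mathrm E_0$ to the neutral version.

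Let $m_a$ be the sum, over episodes, of the conditional probability of playing $a$ at $x$ given the earlier episodes. It is the same function of the observations in all these versions, and $\sum_am_a=Kq_x$. The chain rule and Pinsker's inequality give
$$\mathrm E_am_a\le\mathrm E_0m_a+Kq_x\sqrt{\chi_x\mathrm E_0m_a/2}.$$
Averaging over $a$ and using concavity,
$$\frac1A\sum_a\mathrm E_am_a\le Kq_x\Big(\frac1A+\sqrt{\frac{Kq_x\chi_x}{2A}}\Big)\le\frac34Kq_x .$$
So on average at least $Kq_x/4$ plays at $x$ miss the preferred action. The regret is the expected sum of the action gaps, by Eq. (A1). ∎

**Proof of Theorem 2.** In task (I), $K\ge SAT$ implies $\epsilon\le1/4$. There are $S'T'$ sites, with
$$\frac1{2S'}\le q_x\le\frac1{S'},\qquad\delta_x=\frac{\epsilon}{2T},\qquad\chi_x=\frac{3\epsilon^2}T .$$
The last value uses $-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$. Lemma A7 applies. Since $T'\ge T/3$ and $S'\ge S/2$, the regret is at least
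$$\epsilon K/48\ge\sqrt{SATK}/400 .$$

In task (II), the expected return is at most $\nu/(2\sqrt K)\le1$. The sites of block $i$ have
$$q_x=\frac1S,\qquad\delta_x=\epsilon_i,\qquad\chi_x=\frac{\epsilon_i^2}{2\sigma_i^2}.$$
Lemma A7 gives regret at least $\frac K4\sum_id_i\epsilon_i=\nu\sqrt K/8$. The larger of the two bounds implies the first claim.

For the second claim, use Theorem 1 with $D=SAT$ and $\kappa=T$. If $K\ge S^3AT^3+T^2\nu^2$, then $D\le S^2AT^2\le\sqrt{SATK}$ and $\kappa\nu^2\le\nu\sqrt K$. ∎

**Proof of Theorem 3.** For the upper bound, add up all payments of an episode and apply Theorem 1 with one block. Here $\nu=\sigma T\sqrt{SA}$, and the condition on $K$ absorbs the lower-order terms as above.

For the lower bound, task (I) gives $\sqrt{SATK}/400$. In task (III), $K\ge\sigma^2SAT^4$ implies $b_t\le T\epsilon\le1/(2T)$. So the expected return is at most 1. With $b_0=0$, the reward of step $t<T$ is
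$$R_t=\frac1{2T}+b_t-b_{t-1}\ge b_t .$$
Hence the amount $b_t$ can indeed be postponed, and it is paid at step $t+1$. The payment at step $t<T$ is $b_{t-1}+R_t-b_t=1/(2T)$. The last payment is $1/(2T)+b_T$ plus the noise.

Up to known constants, the learner thus has the observations and the action gaps of task (II) with one block. Its regret is at least $\sigma T\sqrt{SAK}/8$. Taking the larger of the two bounds completes the proof. ∎

## A6 References

[1] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, J. Brandstetter, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. *NeurIPS*, 2019. arXiv:1806.07857.

[2] M. Holzleitner, L. Gruber, J. A. Arjona-Medina, J. Brandstetter, and S. Hochreiter. Convergence proof for actor-critic methods applied to PPO and RUDDER. *arXiv*, 2020.

[3] Y. Efroni, N. Merlis, and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.

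[4] A. Cassel, H. Luo, A. Rosenberg, and D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. *ICML*, 2024.

[5] N. Chatterji, A. Pacchiano, P. Bartlett, and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*, 2021.

[6] Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

[7] X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

[8] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du, and R. Wang. Minimax optimal regret bound for reinforcement learning with trajectory feedback. *ICML*, 2025.

[9] T. Lancewicki and Y. Mansour. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. *ICML*, 2025.

[10] M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

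[11] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

[12] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

[13] H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

[14] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

[15] D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

[16] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

[17] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. *arXiv*, 2021.

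[18] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[19] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] A. Cohen, T. Hazan, and T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.

[21] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition, Chapter 11. Wiley, 2006.
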